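# Optimal Selectivity: The Exact Temperature Law for Transformers of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective Self-Attention (SSA) counters the dilution of attention by scaling each query with an inverse temperature that depends on the token and its position. Sharp results on the size of this scaling concern a single layer with prescribed scores. They leave open how much scaling a full transformer needs, and whether depth can replace it. We settle both questions for recall from contexts with arbitrary token frequencies. Suppose that each of $K$ facts fills a fraction $e^{-s}$ of the context, that the model has $G$ heads in total, and let $r=\max\{0,\log(K/G)\}$. At any fixed noise tolerance, the necessary and sufficient inverse temperature is
$$\Phi(r,s)=\max_{0\le\lambda\le1}\sqrt{1-\lambda^2}\,\big((1-\lambda)r+\lambda s\big),$$
up to an additive doubly logarithmic term. The lower bound allows any depth, any width, arbitrary feed-forward maps and a chain of thought of any length. One selective layer with a frequency-based gate attains it. This determines the optimal coefficient of the $\log n$ scaling rule. For instance, it is $3\sqrt3/8$ when $n$ tokens contain $\sqrt n$ facts and there are $n^{o(1)}$ heads.

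## 1 Introduction

A language model retrieves information by placing attention on the few tokens that carry it. In a long context these tokens compete with many others, and their share of the softmax shrinks. The usual remedy is to multiply the logits by an inverse temperature.

Zhang et al. [1] make this multiplier a learned function of the token and its position. Their SSA layer rests on the view that attention has two competing jobs: telling tokens apart by meaning, and controlling how much of the context is attended. They motivate a positional term proportional to $\log n$ through a task with two token types and one head. They also experiment with a gate that depends only on token frequency.

This leaves the main design question open: *what is the smallest inverse temperature with which any transformer can retrieve from an imbalanced context?* A one-head calculation cannot answer it. A deep model might sharpen attention gradually, copy rare tokens to other positions, merge many facts into one wide vector, or search over many generated steps.

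We prove that none of these strategies improves on a single layer, and we compute the optimum. Our contributions are as follows.

- **An exact temperature law.** For every frequency profile, we determine the optimal inverse temperature up to an additive $O(\log\log(nG)+\log(1/\varepsilon))$, where $\varepsilon$ is the noise the model tolerates (Corollary 1). Below this level, the advantage over guessing decays exponentially.
- **Depth does not replace temperature.** The threshold depends on the architecture only through the total number of heads (Theorem 1). It also holds in exact arithmetic for Lipschitz models of moderate depth (Proposition 1).
- **Frequency-based gating is optimal.** One selective layer, with a gate computed from token frequencies, attains the threshold (Theorem 2).
- **The optimal positional rule.** With $n^\beta$ facts and $n^{o(1)}$ heads, the best schedule is $(\Phi(\beta,1)+o(1))\log n$. On a power-law vocabulary, a token-aware gate achieves the same recall with a bounded average inverse temperature (Section 5).

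## 2 Related Work

**Temperature scaling:** Hahn [2] bounds the influence of one token on a soft-attention transformer, and Veličković et al. [3] show that bounded logits force attention to disperse. Length-dependent scaling appears in [4, 5, 6]. Chen et al. [7] prove a phase transition at order $\log n$ for a simplified layer on simplex-like tokens. Hayase and Karakida [8] derive the critical scale of any given row of scores, and explain how orders from $\sqrt{\log n}$ to $\log^2 n$ arise. Those two works take the scores as given. We optimize over the scores and over the whole network that produces them.

**Capacity and compression of a head:** Lucibello and Mézard [9] compute the capacity of a softmax memory with random patterns. For queries of norm $B$ in dimension $d$, Liberty, Andoni and Kleiner [10] compress a cache to $O(\sqrt d\,e^{B+o(B)}/\varepsilon)$ entries. Chen et al. [11] obtain related streaming bounds. Compression limits recall when $B$ is below roughly $r$, provided that the width is small. Single-token perturbation limits it when $B$ is below roughly $s/2$. Our threshold is strictly larger than both whenever $0<r<s$, and it needs no bound on width.

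**Proof techniques:** Bounding a softmax normalizer by Jensen's inequality is used in [10]. Our telescoping potential plays the role of the log-determinant in online row sampling [12]. Revealing influential variables and averaging over the rest is a standard strategy in query complexity [13]. The covering argument follows Zhang [14]. The new ingredients are an inequality that couples capacity with dilution (Lemma 1), and a simulation that applies it to all layers without compounding losses.

## 3 Methodology: Selective Transformers and Imbalanced Recall

Vector norms are Euclidean and logarithms are natural.

**Definition 1 (Selective transformer).** The model has $L$ layers with $H$ heads each, and $G=LH$. Position $t$ starts in a state determined by its token and by $t$. Each head applies arbitrary functions to the current state to obtain vectors $q_t,k_t,v_t$ of any finite dimension, with $\|k_t\|,\|v_t\|\le1$. Its output is
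$$o_t=\frac{\sum_{j\le t}e^{\langle q_t,k_j\rangle}v_j}{\sum_{j\le t}e^{\langle q_t,k_j\rangle}}.$$
The next state is an arbitrary function of the current state and the $H$ outputs. After the prompt, the model may append any number of tokens, each determined by the last state, before it answers with a sign.

The definition is meant to give the model every advantage except large queries.

- **Inverse temperature.** An *evaluation* is one head at one position, and its inverse temperature is $\|q_t\|$. For SSA with normalized keys, this is the size of the gate times the specificity defined in [1]. Given a level $B$, an evaluation is *cold* if $\|q_t\|>B$.
- **Architectures covered.** Query, key and value gates, rotary embeddings, normalization and MLPs are all absorbed into the arbitrary functions. These functions may depend on the context length and on the token frequencies.
- **Noise tolerance.** An *$\varepsilon$-run* is a computation in which each head output is changed by a vector of norm at most $\varepsilon$. We ask for a correct answer in every such run. Some requirement of this kind is needed. In exact arithmetic, uniform attention with one value coordinate per fact would solve the task below.

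**Imbalanced recall setup:** Let $n\ge3$. There are $K$ names with frequencies $p_x\ge1/n$, and the remaining probability belongs to a filler name $0$. The sequence $x_1,\dots,x_n$ is either drawn independently from $p$, or is a uniform shuffle of a multiset in which $x$ occurs $np_x$ times.

Each name $x\in[K]$ has an independent uniform label $y_x\in\{\pm1\}$, and $y_0=0$. Token $t$ is the pair $(x_t,y_{x_t})$. A question token $x$ follows the context, and the correct answer is $y_x$.

Let $\mathrm{err}_x$ be the probability that some $\varepsilon$-run on question $x$ fails to answer $y_x$. Let $\mathrm{cold}_x$ be the probability that some $\varepsilon$-run on question $x$ has a cold evaluation after position $n$. The advantage over guessing that cold evaluations do not account for is
$$\mathrm{adv}_x=\max\{0,\ 1-2\,\mathrm{err}_x-\mathrm{cold}_x\}.$$

## 4 Theoretical Insights into Temperature Scaling

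For $r,s\ge0$, define
$$\Phi(r,s)=\max_{0\le\lambda\le1}\sqrt{1-\lambda^2}\,\big((1-\lambda)r+\lambda s\big).$$
This function is positively homogeneous and nondecreasing in both arguments. It satisfies $\Phi(r+c,s+c)\le\Phi(r,s)+c$ for $c\ge0$, and its extreme cases are $\Phi(0,s)=s/2$ and $\Phi(s,s)=s$. For $r\le s$ the maximum is attained in $[0,1/\sqrt2]$, because both $\sqrt{1-\lambda^2}$ and $\lambda\sqrt{1-\lambda^2}$ decrease beyond that interval.

For a nonempty set $R\subseteq[K]$, write $p(R)=\sum_{x\in R}p_x$ and
$$G_R=\min\{G,|R|\},\qquad \Phi_G(R)=\Phi\Big(\log\frac{|R|}{G_R},\ \log\frac{|R|}{p(R)}\Big).$$
The first argument measures how many facts each head must tell apart. The second measures how diluted each fact is.

### 4.1 The limits of depth, width and chain of thought

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $B\ge1$, $0<\varepsilon\le1$ and $\Lambda=B+\log(nG)$. Consider a selective transformer in which no $\varepsilon$-run has more than $N$ cold evaluations at positions $1,\dots,n$. Then, for every nonempty $R\subseteq[K]$,*
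$$\frac1{|R|}\sum_{x\in R}\mathrm{adv}_x\ \le\ \frac{C\Lambda^5}{\varepsilon^4}\Big(e^{\,B-\Phi_G(R)}+\frac N{|R|}\Big).$$

The theorem constrains a selective gate as well as a global schedule. Take $B$ far enough below $\Phi_G(R)$ that the first term is negligible. A model with small error must then go cold on almost every question in $R$, or spend $\Omega(\varepsilon^4|R|/\Lambda^5)$ cold evaluations on the context in advance.

The function $\Phi$ enters through the following inequality. It bounds the attention that newly added keys can receive as a cache grows.

**Lemma 1.** *Let $B\ge1$, $0\le\lambda\le1/\sqrt2$ and $\rho=(1-\lambda^2)^{-1/2}$. Let $\emptyset\ne I_0\subseteq\dots\subseteq I_T$ index keys in the unit ball, with $|I_T|\le4|I_0|$. For $1\le i\le T$, let $A_i\subseteq I_i\setminus I_{i-1}$ be nonempty and let $\|q_i\|\le B$. Then*
$$\sum_{i=1}^T\frac{\sum_{j\in A_i}e^{\langle q_i,k_j\rangle}}{\sum_{j\in I_i}e^{\langle q_i,k_j\rangle}}\ \le\ 8Be^{\rho B}\Big(\frac{\sum_i|A_i|}{|I_0|}\Big)^{\lambda}.$$

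To prove Theorem 1, we run the network with the labels hidden. We reveal a label when its tokens could receive noticeable attention, and average over the remaining labels. Averaging changes each output by less than the tolerated noise, so the result is a legitimate run. That run has no advantage on a question whose label stayed hidden. Lemma 1 bounds the number of labels revealed by each head, and these numbers add across layers. Full proofs are in Appendix A.

### 4.2 The benefits of a frequency-based gate

Group the names into *frequency classes* $\{x:2^{-i-1}<p_x\le2^{-i}\}$. At most $1+\log_2n$ classes are nonempty. Call a context *typical* if every $x\in[K]$ occurs between $np_x/2$ and $2np_x$ times. Shuffled contexts are always typical. If all $p_x\ge24(\log n)/n$, Chernoff's bound shows that independent contexts are typical with probability at least $1-2n^{-2}$.

**Theorem 2.** *For every $p$ and $G$, there is a one-layer selective transformer with the following properties.*

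1. *It has at most $G$ heads per nonempty class, scalar values, and keys of dimension $O(\log^3n)$.*
2. *On every typical context, it answers every question correctly in every $\frac12$-run.*
3. *A question from class $R$ uses inverse temperature at most $\Phi_G(R)+8$ in one head. All other evaluations use inverse temperature zero.*

The construction quantifies the conflict described in [1]. To be told apart, the keys of different facts should be nearly orthogonal. To escape dilution, they should share a direction opposite to the keys of the other tokens. A unit vector must divide its length between these two purposes, and $\Phi$ is the cost of the best division.

**Corollary 1 (Temperature law).** *Let $B^\star=\max_{R\ne\emptyset}\Phi_G(R)$. If a transformer with $G$ heads never exceeds inverse temperature $B$ and has $\mathrm{err}_x\le1/3$ for all $x$, then*
$$B\ \ge\ B^\star-5\log\log(nG)-4\log(1/\varepsilon)-O(1).$$
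*Conversely, one layer with at most $G(1+\log_2n)$ heads and inverse temperature at most $B^\star+8$ makes no error on typical contexts for $\varepsilon\le1/2$.*

For the first claim, note that $B^\star\le\log n$. We may therefore assume $1\le B\le\log n$, so that $\Lambda\le2\log(nG)$. Now apply Theorem 1 with $N=0$ and $\mathrm{adv}_x\ge1/3$. The second claim is Theorem 2. Its extra factor in the head count shifts $B^\star$ by only $O(\log\log n)$.

### 4.3 Models in exact arithmetic

Noise tolerance is automatic for a Lipschitz network that answers with a margin. Suppose that the states lie in a normed space and that $\|q\|\le B$ for all states, with $B\ge1$. Call the model *$\kappa$-Lipschitz*, with $\kappa\ge1$, if:

- the query, key and value maps and a scalar readout are $\kappa$-Lipschitz functions of the state;
- each state update changes by at most $\kappa$ times the sum of the change in the old state and the largest change in a head output.

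**Proposition 1.** *Let a $\kappa$-Lipschitz model answer with the sign of its readout at the question position. Suppose that in exact arithmetic the readout has the correct sign and size at least $\mu\in(0,1]$. Then every $\varepsilon$-run on that input is correct, for $\varepsilon=\mu(6B\kappa^2)^{-L}$.*

Thus Corollary 1 holds without any noise, up to an additive $o(\log n)$, whenever $L\log(\kappa\log n)+\log(1/\mu)+\log\log(nG)=o(\log n)$.

## 5 Consequences for Retrieval Tasks

Write $\alpha(\beta)=\Phi(\beta,1)$. Table 1 lists some values.

*Table 1: The optimal coefficient of $\log n$, compared with the larger of the capacity and dilution bounds.*

| $\beta$ | 0 | 1/4 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|---|
| $\max\{\beta,1/2\}$ | 0.5 | 0.5 | 0.5 | 0.75 | 1 |
| $\alpha(\beta)$ | 0.5 | 0.561 | $3\sqrt3/8\approx0.650$ | 0.787 | 1 |

### 5.1 Passkey retrieval

Hide $K=\lfloor n^\beta\rfloor$ facts, once each, at random positions among fillers, where $0\le\beta\le1$. Give the model $G=\lfloor n^g\rfloor$ heads, where $g\ge0$, and let $\varepsilon=n^{-o(1)}\le1/2$. Put $a=\alpha(\max\{0,\beta-g\})$. There is one frequency class, so Theorems 1 and 2 with $R=[K]$ give a sharp transition.

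**Corollary 2.** *Fix $0<\delta<a$. Every model with inverse temperature at most $(a-\delta)\log n$ has average error at least $\frac12-n^{-\delta+o(1)}$. One layer with inverse temperature $a\log n+O(1)$ has error zero.*

No polynomial number of heads or layers lowers the coefficient below $1/2$. Nor does telling every position the question in advance, since Theorem 1 with $R=\{x\}$ applies to a model built for that one question.

### 5.2 Power-law vocabularies

Fix $0<\beta<1$ and draw names independently with $p_x\propto x^{-1/\beta}$. With labels attached, this is Dębowski's Santa Fe process [15]. We ask about the names with $p_x\ge24(\log n)/n$ and treat the others as filler.

**Corollary 3.** *With $G=n^{o(1)}$ and $\varepsilon=n^{-o(1)}$, achieving $\mathrm{err}_x\le1/3$ on every question requires a peak inverse temperature of at least $(\alpha(\beta)-o(1))\log n$. One layer with $O(\log n)$ heads succeeds with the gate*
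$$\tau(x)\le\alpha(\beta)\log(1/p_x)+O_\beta(1).$$
*Its mean inverse temperature $\sum_xp_x\tau(x)$ is bounded independently of $n$.*

For the lower bound, let $R$ be the rarer half of the names. Then $|R|=n^{\beta+o(1)}$ and $|R|/p(R)=n^{1+o(1)}$. For the gate, the class of $x$ has $O_\beta(p_x^{-\beta})$ names, so Theorem 2 with $G=1$ gives the bound. The mean is bounded because $p$ has finite entropy.

Here the positional rule is the worst case of a token rule: $\log n$ is roughly the surprisal of the rarest fact in the window. A schedule that fixes the query norm by position alone charges that price to every query. This offers one explanation for the remark in [1] that token-aware scaling helps more than position-aware scaling.

## 6 Conclusions, Limitations, and Future Directions

We determined the inverse temperature that transformers need for recall from imbalanced contexts. It is set by the number of facts per head and by their dilution, and one selective layer attains it.

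**Future research.** It would be useful to find the exact law when the key dimension is only $O(\log n)$. Our lower bound still holds there, but it may not be tight. Another question is whether the threshold changes for very deep models when the perturbations are independent and random.

**Limitations.** The results concern expressivity and say nothing about training. The constants are too large to give numerical predictions at current context lengths. We treat full causal attention, which excludes sliding windows and additive logit biases that are not counted in the query norm. Finally, the law constrains the query norm however it is produced. An explicit gate is one way to vary it, and an MLP is another.

## A Proofs

### A.1 Proof of Lemma 1

Let $m=|I_0|$, let $c$ be the mean of the keys in $I_0$, and let $Z_i(q)=\sum_{j\in I_i}e^{\langle q,k_j\rangle}$. By Jensen's inequality,
$$\log Z_i(q)\ge\log m+\langle q,c\rangle.\tag{1}$$
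Let $\theta_i$ minimize the strongly convex function
$$\Psi_i(\theta)=\log Z_i(\theta)+\frac{\lambda}{1-\lambda}\langle\theta,c\rangle+\frac{\rho}{2B}\|\theta\|^2.$$
For $j\in A_i$, set $\pi_j=e^{\langle\theta_i,k_j\rangle}/Z_i(\theta_i)$.

**The weights $\pi_j$ have a small sum.** Since $\theta_{i-1}$ minimizes $\Psi_{i-1}$,
$$\Psi_i(\theta_i)-\Psi_{i-1}(\theta_{i-1})\ge\log\frac{Z_i(\theta_i)}{Z_{i-1}(\theta_i)}\ge-\log\Big(1-\sum_{j\in A_i}\pi_j\Big)\ge\sum_{j\in A_i}\pi_j.$$
At one end, $\Psi_T(\theta_T)\le\Psi_T(0)\le\log(4m)$. At the other, (1) gives
$$\Psi_0(\theta)\ge\log m-\frac{\|\theta\|}{1-\lambda}+\frac{\|\theta\|^2}{2B}\ge\log m-\frac{B}{2(1-\lambda)^2}\ge\log m-6B.$$
Telescoping yields $\sum_j\pi_j\le\log4+6B\le8B$.

**They control every query.** Fix $i$, $j\in A_i$ and $\|q\|\le B$. Put $\bar k=\nabla\log Z_i(\theta_i)$ and $z=(1-\lambda)\bar k+\lambda c$. Stationarity of $\theta_i$ says that $(1-\lambda)\theta_i=-Bz/\rho$. Convexity of $\log Z_i$ gives
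$$\log Z_i(q)\ge-\log\pi_j+\langle\theta_i,k_j-\bar k\rangle+\langle q,\bar k\rangle.\tag{2}$$
Combining (1) and (2) with weights $\lambda$ and $1-\lambda$,
$$\log\frac{e^{\langle q,k_j\rangle}}{Z_i(q)}\le(1-\lambda)\log\pi_j-\lambda\log m+\langle q,k_j-z\rangle+\frac B\rho\langle z,k_j-\bar k\rangle.\tag{3}$$
We have $\langle q,k_j-z\rangle\le\frac B{2\rho}(\rho^2+\|k_j-z\|^2)$. Moreover, with $a=\|\bar k\|$,
$$\begin{aligned}\|k_j-z\|^2+2\langle z,k_j-\bar k\rangle&=\|k_j\|^2-a^2+\lambda^2\|c-\bar k\|^2\\&\le1-a^2+\lambda^2(1+a)^2\\&=\rho^2-(1-\lambda^2)(a-\lambda^2\rho^2)^2\ \le\ \rho^2.\end{aligned}$$
So the last two terms of (3) sum to at most $\rho B$. The attention on key $j$ is therefore at most $e^{\rho B}\pi_j^{1-\lambda}m^{-\lambda}$. Hölder's inequality gives $\sum_j\pi_j^{1-\lambda}\le(8B)^{1-\lambda}(\sum_i|A_i|)^\lambda$, which proves the lemma. ∎

### A.2 Averaging over hidden labels

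Consider one head on $n$ positions. Some positions are *known* and have a fixed key and value. Every other position $j$ carries a *hidden* name $x_j$ and has two candidates $(k_j(b),v_j(b))$, for $b=\pm1$. All these vectors lie in the unit ball.

The *true cache* uses the candidates $b=y_{x_j}$, where the hidden labels are independent uniform signs. The *averaged cache* contains both candidates, with their exponential weights multiplied by $1/2$. Define
$$W_{x,b}(t,q)=\sum_{j\le t:\ x_j=x}e^{\langle q,k_j(b)\rangle},\qquad Z^\circ(t,q)=\sum_{j\le t:\ j\text{ known}}e^{\langle q,k_j\rangle}.$$

**Lemma 2.** *Let $\mathcal Q$ consist of all pairs $(t,q)$ with $t\le n$ and $\|q\|\le B$, together with at most $n$ further pairs. Suppose that*
$$W_{x,b}(t,q)\le\eta Z^\circ(t,q)\quad\text{for all hidden }x,\ b=\pm1,\ (t,q)\in\mathcal Q.\tag{4}$$
*Then, except with probability $4n(4n+1)^{4096B^2/\varepsilon^2}e^{-\varepsilon^2/(64\eta)}$, the attention outputs of the two caches differ by at most $\varepsilon$ on all of $\mathcal Q$. On the same event, this remains true after any common entries with values in the unit ball are appended to both caches.*

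*Proof.* Let $U(t,q)=\sum_{j\le t}e^{\langle q,k_j\rangle}(1,v_j)$ for the true cache, and let $\bar U$ be the corresponding sum for the averaged cache. Write $Z$ and $\bar Z$ for their first coordinates.

Fix a pair in $\mathcal Q$ and let $w_x=(W_{x,1}+W_{x,-1})/2$. Then $U-\bar U=\sum_xy_x\xi_x$ for fixed vectors with $\|\xi_x\|\le\sqrt2\,w_x$. Since $w_x\le\eta\bar Z$ and $\sum_xw_x\le\bar Z$, we have $\sum_x\|\xi_x\|^2\le2\eta\bar Z^2$. Hoeffding's inequality in Hilbert space [16, Theorem 3.5] states that
$$\Pr\Big(\Big\|\sum_xy_x\xi_x\Big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_x\|\xi_x\|^2}\Big).$$
Hence $\|U-\bar U\|\le\varepsilon\bar Z/4$, except with probability $2e^{-\varepsilon^2/(64\eta)}$.

Next we cover the ball of queries. Let $\zeta=\varepsilon/64$. Given $\|q\|\le B$, start from $u=0$. While one of the at most $2n$ keys has $|\langle q-u,k\rangle|>\zeta$, add $\zeta\,\mathrm{sign}(\langle q-u,k\rangle)k$ to $u$. Each step lowers $\|q-u\|^2$ by at least $\zeta^2$, so there are at most $(4n+1)^{B^2/\zeta^2}$ possible final vectors. Choose one representative query from the ball for each final vector that occurs. A union bound over representatives, prefixes and the extra pairs gives the stated probability.

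A query $q$ and its representative $q'$ have logits within $2\zeta$ on every key. On the good event,
$$\|U(t,q)-\bar U(t,q)\|\le\Big(\frac\varepsilon4+\sqrt2\,(e^{2\zeta}-1)\Big(2+\frac\varepsilon4\Big)\Big)\bar Z(t,q')\le\frac\varepsilon2\bar Z(t,q),$$
where we used $\bar Z(t,q')\le e^{2\zeta}\bar Z(t,q)$. Appending common entries leaves $U-\bar U$ unchanged and increases $\bar Z$.

Finally, write $U=(Z,Zo)$ and $\bar U=(\bar Z,\bar Z\bar o)$. Since $\|o\|\le1$,
$$\bar Z\|o-\bar o\|\le|\bar Z-Z|+\|Zo-\bar Z\bar o\|\le\varepsilon\bar Z.\qquad∎$$

### A.3 Proof of Theorem 1

Write $\gamma=p(R)$. We show that for every $\lambda\in[0,1/\sqrt2]$, with $\rho=(1-\lambda^2)^{-1/2}$,
$$\sum_{x\in R}\mathrm{adv}_x\le\frac{C\Lambda^5}{\varepsilon^4}\Big(G_R^{1-\lambda}\gamma^\lambda e^{\rho B}+N\Big).\tag{5}$$
For the $\lambda$ that attains $\Phi_G(R)$, the first term in parentheses equals $|R|e^{\rho(B-\Phi_G(R))}$. Since $\rho\ge1$, this proves the theorem when $B\le\Phi_G(R)$. For larger $B$ the theorem is trivial.

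It suffices to prove (5) when $\gamma\le1/16$. Indeed, at most $32\gamma$ names of $R$ have frequency above $1/32$. The others split into at most 33 sets of mass at most $1/16$, and the right side of (5) is monotone in $R$.

**Step 1: the revealing procedure.** Fix the names $x_1,\dots,x_n$ and all labels outside $R$. The names in $R$ start out hidden. To *reveal $x$ with bet $b$* is to read $y_x$, and the reveal is a *hit* if $y_x=b$.

The procedure keeps one state for each known position and two candidate states for each hidden position, one per label. Initially these are the starting states of the tokens. When a name is revealed, its positions become known and their false candidates are discarded.

Set $\eta=\varepsilon^4/(C_0\Lambda^3)$ for a large absolute constant $C_0$. Process the layers in order, and the heads of each layer in order. For a given head, the candidate states determine candidate queries, keys and values. Do the following, breaking ties by a fixed rule.

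- **(a)** For $t=1,\dots,n$ in turn: while some hidden $x$, sign $b$ and $\|q\|\le B$ satisfy $W_{x,b}(t,q)>\eta Z^\circ(t,q)$, reveal $x$ with bet $b$.
- **(b)** While some hidden position has a cold candidate query, reveal its name, betting on that candidate's label.
- **(c)** For each position $t$ with a cold query $q_t$, which is now a known position: repeatedly choose the hidden pair $(x,b)$ that maximizes $W_{x,b}(t,q_t)$ and reveal $x$ with bet $b$. Stop after $\lceil1/\eta\rceil$ hits, or when no hidden name remains.
- **(d)** Record the averaged cache of this head. Later reveals do not alter the record.

After the last head of the layer, update every remaining state and candidate. Each uses its own queries on the appropriate prefixes of the recorded caches.

Every choice, candidate and record depends only on labels already revealed. Given the history, the hidden labels therefore remain independent and uniform. In particular, each reveal is a hit with conditional probability $1/2$, so
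$$\mathbb E[\#\text{reveals}]=2\,\mathbb E[\#\text{hits}].\tag{6}$$

**Step 2: the true candidates form an $\varepsilon$-run.** A reveal can only increase $Z^\circ(t,q)$. So at stage (d), condition (4) holds for all $t$ and all $\|q\|\le B$. It also holds for each cold pair $(t,q_t)$. Indeed, if a hidden name remains, each of the $\lceil1/\eta\rceil$ hits in (c) added to $Z^\circ(t,q_t)$ at least as much as any remaining $W_{x,b}(t,q_t)$.

Apply Lemma 2 conditionally on the history at stage (d). For large $C_0$, its failure probability is at most $1/(nG)$. Let $\mathcal E$ be the event that it succeeds for all heads, so that $\Pr(\mathcal E^c)\le1/n$. On $\mathcal E$, the states belonging to the true labels form an $\varepsilon$-run on the context.

**Step 3: hidden labels give no advantage.** For a question $x\in R$, continue the computation past position $n$. Use the recorded caches for the context and the ordinary entries for new positions. Let $g_x$ be the answer. Set $g_x=0$ if a cold evaluation occurs first or if no answer is ever given.

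On $\mathcal E$, Lemma 2 shows that this continuation agrees with an $\varepsilon$-run up to its first cold evaluation. Hence
$$\Pr(g_x=y_x)\ge1-\mathrm{err}_x-\mathrm{cold}_x-\tfrac1n,\qquad\Pr(g_x=-y_x)\le\mathrm{err}_x+\tfrac1n.$$
On the other hand, $g_x$ depends only on the history, so $\mathbb E[g_xy_x]\le\Pr(x\text{ is revealed})$. Using (6) and $|R|/n\le\gamma$,
$$\sum_{x\in R}\mathrm{adv}_x\le2\,\mathbb E[\#\text{hits}]+2\gamma.\tag{7}$$

**Step 4: hits in (b) and (c).** On $\mathcal E$ there are at most $N$ cold evaluations. Each accounts for at most $1+\lceil1/\eta\rceil\le3/\eta$ of these hits. Off $\mathcal E$ there are at most $|R|$ hits. Their expected number is thus at most $3N/\eta+\gamma$.

**Step 5: hits in (a).** A hit at $t=1$ requires $x_1\in R$, which contributes at most $\gamma$ in expectation. Divide the other times into blocks $m<t\le2m$, for $m=1,2,4,\dots$. Call a block *crowded* if at least half of the first $m$ positions carry names in $R$.

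In both sampling models, any $i$ given positions all carry names in $R$ with probability at most $\gamma^i$. A block is therefore crowded with probability at most $2^m\gamma^{\lceil m/2\rceil}\le16\gamma2^{-m}$. A block has at most $2m$ hits over all heads, since each hit uses a different name from the first $2m$ positions. So crowded blocks contribute $O(\gamma)$ in total.

Now fix a block that is not crowded, and a head with $T\ge1$ hits in it. Let $I_0$ be the set of positions up to $m$ whose names lie outside $R$, so $|I_0|\ge m/2$. Suppose the $i$-th hit reveals $x$ at time $t$. Let $I_i$ be the set of known positions up to $t$ just after that hit, and let $A_i\subseteq I_i$ be those that carry $x$.

The sets $I_i$ are nested, $|I_T|\le2m\le4|I_0|$, and $A_i\cap I_{i-1}=\emptyset$. Because the bet was right, the query that triggered the reveal places attention at least $\eta/(1+\eta)\ge\eta/2$ on $A_i$ within $I_i$. Lemma 1 gives
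$$T\le\frac{16B}{\eta}e^{\rho B}\Big(\frac{2\sum_i|A_i|}{m}\Big)^\lambda.$$

Each name is revealed only once. So at most $G_R$ heads have a hit, and the sets $A_i$ of all heads are disjoint. Their total size is at most the number $S$ of positions up to $2m$ with names in $R$. By concavity, the block has at most
$$\frac{16B}\eta e^{\rho B}G_R^{1-\lambda}(2S/m)^\lambda$$
hits over all heads. Since $\mathbb ES\le2m\gamma$, Jensen's inequality gives $\mathbb E(2S/m)^\lambda\le4\gamma^\lambda$.

There are $O(\log n)$ blocks, and $B\log n/\eta=O(\Lambda^5/\varepsilon^4)$. Substituting Steps 4 and 5 into (7), and using $\gamma\le\gamma^\lambda$, proves (5). ∎

### A.4 Proof of Theorem 2

Split each nonempty class $R$ into $G_R$ groups of nearly equal size, and give each group one head. Fix a group $P\subseteq R$ and set
$$r_0=\log|P|,\qquad s_0=\log\frac{|P|}{p(P)},\qquad r=r_0+6,\qquad s=s_0+7,\qquad\tau=\Phi(r,s).$$
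We have $|P|\le2|R|/G_R$, and frequencies within $R$ differ by a factor of at most two. Hence $\tau\le\Phi_G(R)+7+\log2\le\Phi_G(R)+8$.

Since $s>r>0$, the maximizer $\lambda$ in $\Phi(r,s)$ lies in $(0,1/\sqrt2)$ and satisfies $(s-r)(1-2\lambda^2)=\lambda r$. With $\rho=(1-\lambda^2)^{-1/2}$, this gives
$$r=\tau\rho^3(1-2\lambda^2),\qquad s-r=\tau\rho^3\lambda.\tag{8}$$

Choose unit vectors $u_x$, $x\in P$, with pairwise inner products at most $1/r$. By Hoeffding's inequality, normalized random sign vectors achieve this in dimension $O(r^3)=O(\log^3n)$. Let $e_0$ be a further unit vector orthogonal to all of them. For $x\in P$, define the key of a context token and the query of a question by
$$k_x=\rho^2\big(\lambda^2e_0+\sqrt{1-2\lambda^2}\,u_x\big),\qquad q_x=\tau\rho\big(\lambda e_0+\sqrt{1-2\lambda^2}\,u_x\big).$$
Then $\|k_x\|=1$ and $\|q_x\|=\tau$. All other tokens, including the question token, have key $-e_0$. All other queries in this head are zero. The value of a token is its label, or zero if it has none.

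By (8), for distinct $x,x'\in P$,
$$\langle q_x,k_x-k_{x'}\rangle=r(1-\langle u_x,u_{x'}\rangle)\ge r-1,\qquad\langle q_x,k_x+e_0\rangle=s.$$

In a typical context, $x$ occurs at least $ne^{-s_0}/4$ times. The other names in $P$ occur at most $2ne^{r_0-s_0}$ times in total, and there are at most $n$ remaining tokens. The attention outside the occurrences of $x$ is therefore at most $8e^{-5}+4e^{-7}<0.06$. So the head output $o$ satisfies $y_xo>0.88$.

The model answers with the sign of the head assigned to $x$. A perturbation of size $1/2$ does not change that sign. ∎

### A.5 Proof of Proposition 1

Let $\delta_\ell$ be the largest distance between the states of an $\varepsilon$-run and the exact states after layer $\ell$, so $\delta_0=0$. In layer $\ell$, each logit changes by at most $2B\kappa\delta_{\ell-1}$ and each value by at most $\kappa\delta_{\ell-1}$. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. Each head output therefore changes by at most $5B\kappa\delta_{\ell-1}+\varepsilon$, and
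$$\delta_\ell\le6B\kappa^2\delta_{\ell-1}+\kappa\varepsilon.$$
Summing the geometric series, the readout changes by at most
$$\kappa\delta_L\le\tfrac65\kappa^2(6B\kappa^2)^{L-1}\varepsilon<\mu.\qquad∎$$
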